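# Rigidity of Differentiable Expectation-Maximisation and Consequences for Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a non-degenerate fixed point, the Gaussian Mixture Model (GMM) fitted by Expectation-Maximisation (EM) depends smoothly on the data. We ask whether some rule for initialising EM and selecting its output makes this property global. Consider unregularised EM, with full covariances and free or fixed weights, on $n\ge\max(25,d+2)$ points of $\mathbb R^d$. Take any procedure whose outputs are non-degenerate local maxima of the likelihood. It may be randomised, may choose any number of components up to a given bound, and may fail. We prove that if its implicit gradient is unbiased for all smooth losses, then almost every output is a single Gaussian. Every other such procedure has jumps, and the gradient moments of its smooth approximations diverge. The main step is a maximum principle, in the data, for the likelihood ratio. We then measure how far local smoothness extends. For samples from a law with finite moments, whose population fit is non-degenerate and has two components tied transversally in the tails, the radius of continuity has exact order $n^{-1/4}$. This order persists under a small covariance regularisation.

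## 1 Introduction

The EM algorithm [DLR77] is increasingly placed inside larger learning systems, which backpropagate through the map from a dataset to its fitted mixture [Kim22]. Boïté, Tanguy, Delon, Desolneux and Flamary [Boï+25] study this map and compose it with the Mixture-Wasserstein distance $\mathrm{MW}_2$ [DD20]. Their Proposition 2.1 shows that a non-degenerate fixed point extends smoothly to some neighbourhood of the dataset. On this basis they compare unrolled, implicit and one-step gradients.

Training asks for more than a local statement. The data move, minibatches are redrawn, and the expected backpropagated gradient should equal the gradient of the expected loss. This identity fails when the output jumps, as is familiar from differentiable simulation [Suh+22]. The theory of differentiating iterative algorithms works under hypotheses such as contraction [Gil92, BPV23] or a parametric Morse–Bott property [AM22].

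**Could a better layer remove the jumps?** Mixture likelihoods have many critical points [ADS16] and bad local maxima [Jin+16], and outliers can make the fit break down [Hen04]. One therefore expects a fixed initialisation to produce jumps. This leaves room for learned initialisations, for random restarts whose errors cancel on average, and for rules that merge or prune components before a branch of solutions disappears.

The last hope is realised in a neighbouring model. On the line, with a known common variance, the likelihood maximiser over all numbers of components is unique [LR93], hence continuous in the data; see [PS25] for its generic behaviour. Topological obstructions to continuity are known for other data maps [Ell13, DLS24]. We know of no result that decides the question for GMMs with estimated covariances.

**Objectives.** We settle it for non-degenerate outputs, and we quantify what remains of local smoothness.

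1. For unregularised EM and $n\ge\max(25,d+2)$, the single Gaussian is the only selection of non-degenerate local maxima with unbiased gradients (Theorem 2.2). No accuracy or symmetry is assumed of the selection.
2. Every other selection jumps. Along any locally Lipschitz approximation, the gradient moments of order $p>1$ of some loss diverge. If the selection never fails, this loss can be taken to be $\mathrm{MW}_2^2$ to a suitable target (Theorem 2.3).
3. Under Assumption 1 below, which allows well-specified models and a small regularisation, the jumps lie at distance of exact order $n^{-1/4}$ from a typical sample. If the data have a positive continuous density, the implicit gradient has an infinite moment of order $5/2$ for large $n$. After an arbitrarily small contamination, it can have the wrong sign for all large batch sizes (Theorem 4.1).

**Paper outline.** Section 2 defines EM layers and states the global results. Section 3 proves the rigidity theorem. Section 4 treats large samples. The remaining proofs are in Appendix A.

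## 2 Global Differentiation of the EM Algorithm

### 2.1 Reminders on EM and the Implicit Gradient

Let $\mathcal X\subset\mathbb R^{n\times d}$ be the open set of datasets $X=(x_1,\dots,x_n)$ that lie in no affine hyperplane. Write $\bar x$ and $S$ for the empirical mean and covariance.

A parameter $\theta=(w_k,m_k,\Sigma_k)_{k\le K}\in\Theta_K$ has positive weights summing to one and positive definite covariances. The set $\bar\Theta_K$ also allows zero weights. Let $g_k$ be the density of $\mathcal N(m_k,\Sigma_k)$, let $\mu(\theta)$ be the mixture with density $f=\sum_kw_kg_k$, and let $\ell(X,\theta)=\sum_i\log f(x_i)$. Set
$$\gamma_{ik}=\frac{w_kg_k(x_i)}{f(x_i)},\qquad \Gamma_k=\sum_i\gamma_{ik},\qquad p_{ik}=\frac{\gamma_{ik}}{\Gamma_k},\qquad R_{ik}^2=(x_i-m_k)^\top\Sigma_k^{-1}(x_i-m_k).$$

The EM step $F$ replaces $(m_k,\Sigma_k)$ by the mean and covariance of the data under $p_{\cdot k}$. With *free weights* it also replaces $w_k$ by $\Gamma_k/n$. With *fixed weights*, $w$ is not a variable. In both variants, the fixed points of $F$ are the critical points of $\ell(X,\cdot)$.

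Put $H=-\nabla_\theta^2\ell$ and $B=\partial_X\nabla_\theta\ell$. A **regular maximum** is a fixed point with $H\succ0$. Equivalently, $\partial_\theta F$ has spectral radius less than one [DLR77], so this is the attracting case of Assumption 1 in [Boï+25]. The implicit gradient is
$$J=(I-\partial_\theta F)^{-1}\partial_XF=H^{-1}B.$$

We will use one explicit formula for $H$. Let $q_k$ be polynomials of degree at most two with $\int q_kg_k=0$, and deform each $g_k$ into $g_ke^{tq_k}/\int g_ke^{tq_k}$. Differentiating $\ell$ twice at a fixed point gives
$$H[q,q]=\sum_k\Gamma_k\int q_k^2g_k-\sum_{i,k}\gamma_{ik}q_k(x_i)^2+\sum_i\Big(\sum_k\gamma_{ik}q_k(x_i)\Big)^2.\tag{1}$$

### 2.2 EM Layers and the Rigidity Theorem

Fix $K$ and one of the two variants. For fixed weights, prescribe a positive weight vector for each $K'\le K$, for instance the uniform one. Let $\omega$ be a random seed, independent of the data.

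**Definition 2.1.** An *EM layer* is a measurable map that assigns to $(X,\omega)$ either "failure" or a regular maximum $\theta^*(X,\omega)$ with $K'(X,\omega)\le K$ components. It is *trivial* if $K'=1$ for almost every $(X,\omega)$ at which it does not fail.

Non-trivial layers exist once $K\ge2$ and $n\ge2(d+1)$, since two sufficiently distant groups of points give a regular maximum.

A *loss* is a function $\mathcal L(X,\mu)$ with two properties:

- $\mathcal L(X,\mu(\theta))$ is $C^\infty$ on $\mathcal X\times\bar\Theta_K$;
- it vanishes when $X$ is outside some compact subset of $\mathcal X$, and when $\max_if(x_i)$ exceeds some threshold.

A loss thus ignores the labelling of the components, and it is eventually zero along an EM run whose likelihood diverges. The loss of the layer and its backpropagated gradient are
$$u(X,\omega)=\mathcal L(X,\mu(\theta^*)),\qquad Du=\partial_X\mathcal L+\partial_\theta\mathcal L\,J.$$
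Both are set to zero on failure and outside $\mathcal X$. Both are integrable (Lemma A.1).

The layer is **unbiased** for $\mathcal L$ if, whenever $X$ has a smooth compactly supported density,
$$\nabla_V\,\mathbb E[u(X+V,\omega)]\Big|_{V=0}=\mathbb E[Du(X,\omega)].$$
Equivalently, $\mathbb E_\omega Du$ is the distributional gradient of $\mathbb E_\omega u$.

**Theorem 2.2 (Rigidity).** Let $n\ge\max(25,d+2)$. With free or fixed weights, an EM layer that is unbiased for every loss is trivial.

Conversely, the layer $X\mapsto\mathcal N(\bar x,S)$ is smooth, hence unbiased.

### 2.3 Consequences for Unrolled EM and the $\mathrm{MW}_2^2$ Loss

A function $v$ **jumps** along a closed segment $I\subset\mathcal X$ if there are $a<b$ such that $v\notin[a,b]$ almost everywhere on $I$, while $\{v<a\}$ and $\{v>b\}$ both have positive length in $I$. No change on a null subset of $I$ makes such a function continuous.

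**Theorem 2.3.** Let $n\ge\max(25,d+2)$ and consider a non-trivial EM layer. Let $v=u$ for a loss for which it is biased. Then:

1. The pairs (axis-parallel line, seed) for which $v$ jumps along a segment of the line form a set of positive measure.
2. Let $X$ have a positive continuous density. There are $\delta,c>0$ with the following property. If $v_T(X,\omega)$ is locally Lipschitz in $X\in\mathcal X$ and $v_T\to v$ almost surely, then for all large $T$,
$$\mathbb E\big[|\nabla v_T|\,\mathbf 1_{|v_T-v|\ge\delta}\big]\ge c.$$
Consequently, for every $p>1$,
$$\mathbb E|\nabla v_T|^p\ge\frac{c^p}{\mathbb P(|v_T-v|\ge\delta)^{p-1}}\longrightarrow\infty .$$

If the layer never fails, there is a GMM $\nu$ such that both conclusions also hold for $v=\mathrm{MW}_2^2(\mu(\theta^*),\nu)$. In particular, no non-trivial deterministic layer agrees almost everywhere with an $\mathrm{MW}_2$-continuous map on $\mathcal X$.

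The second conclusion applies to the unrolled loss $v_T=\mathcal L(X,\mu(F_X^T(\theta_0)))$, provided that $\theta_0$ is locally Lipschitz in $X$ and that almost every run either reaches a regular maximum or has diverging likelihood. A fixed amount of gradient is then carried by the ever rarer runs that have not yet converged. The proof is in Appendix A.1.

## 3 Proof of the Rigidity Theorem

We first show that an unbiased layer stays uniformly away from covariance collapse. We then show that a non-trivial unbiased layer cannot do so. Throughout, $n\ge\max(25,d+2)$. Constants may depend on $n,d,K$ and the prescribed weights.

### 3.1 Local Maxima Are Carried by Simplices

Call $L_i=\log f(x_i)$ the *level* of the point $i$. A *simplex* is a set $\Delta$ of $d+1$ indices. Put
$$v_\Delta=\big|\det\big((1,x_i)\big)_{i\in\Delta}\big|,\qquad\lambda_\Delta=-\log v_\Delta,\qquad\lambda_*=-\tfrac12\log\det S.$$
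Given a constant $C_0$, call $\Delta$ *active* if $|L_i-\lambda_\Delta|\le C_0$ for all $i\in\Delta$.

**Lemma 3.1.** There is $C_0$ such that regular maxima have the following properties.

(a) Every index belongs to an active simplex.

(b) For every $j$, either some active simplex omits $j$, or $\max_iL_i\le\lambda_*+C_0$.

(c) If $X$ is bounded and the levels are bounded above, then $\theta$ stays in a compact subset of $\bar\Theta_{K'}$.

*Proof.* Fix $k$ and write $z=\Sigma_k^{-1/2}(x-m_k)$. Apply (1) with
$$q_k=z_i\cdot z+\tfrac12\langle z_iz_i^\top-I,\,zz^\top-I\rangle$$
and the other $q_l$ equal to zero. Since $q_k(x_i)=\int q_k^2g_k=(R_{ik}^4+d)/2$, positivity of $H$ gives
$$(1-\gamma_{ik})\,p_{ik}R_{ik}^4\le2.\tag{2}$$

By the Cauchy–Binet formula,
$$\pi_k(\Delta)=\frac{v_\Delta^2\prod_{i\in\Delta}p_{ik}}{\det\Sigma_k}$$
is a probability distribution on simplices, the classical volume-sampling law. The matrix determinant lemma shows that it contains $i$ with probability $h_{ik}=p_{ik}(1+R_{ik}^2)$. By (2),
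$$\gamma_{ik}\le\tfrac12\ \Longrightarrow\ h_{ik}\le p_{ik}+2\sqrt{p_{ik}}.\tag{3}$$
If $\gamma_{ik}>1/2$, then $p_{ik}\ge1/(2n)$.

Let $\eta=2^{-n}/(100Kn)$, and suppose that $\Gamma_k\ge\eta$ and $\pi_k(\Delta)\ge\eta$. Each $i\in\Delta$ has $h_{ik}\ge\eta$, so $p_{ik}$ is bounded below. Hence $v_\Delta^2$ is comparable to $\det\Sigma_k$. Also $R_{ik}^2\le1/p_{ik}$ is bounded above, while $\gamma_{ik}$ and $w_k$ are bounded below. Since $f(x_i)=w_kg_k(x_i)/\gamma_{ik}$, the simplex $\Delta$ is active for a suitable $C_0$.

(a) Choose $k$ with $\gamma_{ik}\ge1/K$. Then $\Gamma_k\ge\eta$ and $h_{ik}\ge1/(Kn)$, so some $\Delta\ni i$ has $\pi_k(\Delta)\ge\eta$.

(b) Suppose that no active simplex omits $j$. Then $h_{jk}\ge0.99$ whenever $\Gamma_k\ge\eta$. Relabel so that $\gamma_{j1}$ is the largest responsibility at $x_j$. For $k\ne1$ with $\Gamma_k\ge\eta$, (3) gives $p_{jk}\ge1/6$. Therefore
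$$\sum_{k\ne1}\Gamma_k\le6(1-\gamma_{j1})+0.01.\tag{4}$$
Thus $\Gamma_1\ge n-7\ge18$, so $p_{j1}\le1/18$ and $p_{j1}R_{j1}^2\ge0.93$. Now (2) gives $1-\gamma_{j1}\le0.13$, and the right side of (4) is at most $0.8$. Hence $\gamma_{i1}\ge1/5$ for every $i$. This yields $\Sigma_1\succeq S/5$ and $f(x_i)\le5g_1(x_i)$, which proves the bound after enlarging $C_0$.

(c) The means and covariances are bounded. The ratio $g_k(x_i)/f(x_i)$ is at most $n$ for free weights, and at most $1/w_k$ for fixed weights. Since $\sum_ip_{ik}R_{ik}^2=d$, some $i$ has $R_{ik}^2\le d$. Hence $\det\Sigma_k^{-1/2}\le C\max_if(x_i)$. ∎

### 3.2 An Unbiased Layer Stays Away from Collapse

From now on, the layer is unbiased for every loss. Let $\mathcal S\subset\mathcal X\times\mathbb R^n$ be the support of the image of $dX\otimes\mathbb P(d\omega)$, restricted to successes, under $(X,\omega)\mapsto(X,L)$.

Properties (a) and (b) are closed conditions, so they hold on $\mathcal S$. By (c), each point of $\mathcal S$ records the levels of some mixture. In particular, $x_i=x_j$ implies $L_i=L_j$ on $\mathcal S$.

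**Lemma 3.2.** Let $(X_t)_{0\le t\le1}$ be a path in $\mathcal X$, and let $U\subset\mathbb R^n$ be bounded and open. Suppose that $\mathcal S$ meets $\{X_0\}\times U$ and misses every $\{X_t\}\times\partial U$. Then $\mathcal S$ meets $\{X_1\}\times U$.

*Proof.* The vectors $L\in\bar U$ with $(X_t,L)\in\mathcal S$ for some $t$ form a compact subset of $U$. Choose $0\le\varphi\in C_c^\infty(U)$ equal to one near this subset. The path has a connected, relatively compact open neighbourhood $\mathcal V$ such that $\mathcal S$ misses $\mathcal V\times\operatorname{supp}\nabla\varphi$.

Take a loss equal to $\varphi(L)$ over $\mathcal V$. There $Du=0$ almost everywhere, so $\mathbb E_\omega u$ is almost everywhere constant on $\mathcal V$. The constant is positive because $\mathcal S$ meets $\{X_0\}\times U$. Hence $\mathcal S$ meets $\{X_1\}\times\operatorname{supp}\varphi$. ∎

**Proposition 3.3.** There is a constant $C$ such that $\max_iL_i\le\lambda_*(X)+C$ on $\mathcal S$.

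*Proof.* Fix $(X_0,L^0)\in\mathcal S$.

*The levels have bounded spread.* Let $C_1=2^{n+2}C_0$. Suppose that the indices split into non-empty sets $A$ and $A^c$, with all levels in $A$ exceeding all levels in $A^c$ by more than $2(C_0+C_1)$. Call a simplex *pure* if it lies in $A$ or in $A^c$.

There are at most $2^n$ pure simplices. We can therefore choose $a_i<L_i^0<b_i$, within $C_1$ of $L_i^0$, at distance more than $C_0$ from every pure value $\lambda_\Delta(X_0)$. Let $U=\prod_i(a_i,b_i)$.

Translate the points of $A$ together until one of them lands on a point of $A^c$. The pure values do not change. For $L\in\bar U$, every active simplex is pure, so (a) excludes $L\in\partial U$. The path stays in $\mathcal X$, since $A$ contains a simplex of positive volume. By Lemma 3.2, some point of $\mathcal S$ has two equal data points with different levels, which is impossible. Hence, on $\mathcal S$,
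$$|L_i-L_j|\le D:=2n(C_0+C_1).$$

*The common level is bounded.* Let $C_2=2^{n+2}(C_0+D)$, and suppose that $L_1^0>\lambda_*(X_0)+C_0+C_2$. Choose $a<L_1^0<b$, within $C_2$ of $L_1^0$, at distance more than $C_0+D$ from every $\lambda_\Delta(X_0)$ with $n\notin\Delta$. Let
$$U=\{L:\ a<L_1<b,\ \ |L_i-L_1|<D+1\text{ for all }i\}.$$

As in breakdown arguments [Hen04], send one point to infinity: replace $x_n$ by $x_n+te$ for $t\ge0$. For generic $e$, each $v_\Delta(X_t)$ with $n\in\Delta$ either vanishes identically or tends to infinity. The function $\det S(X_t)=n^{-d-1}\sum_\Delta v_\Delta^2$ is convex in $t$, so we can choose the sign of $e$ to make it non-decreasing.

For $(X_t,L)\in\mathcal S$ with $L\in\bar U$, property (b) then provides an active simplex omitting $n$. This excludes $L_1\in\{a,b\}$. The bound on the spread excludes the rest of $\partial U$. By Lemma 3.2, $\mathcal S$ meets $\{X_t\}\times U$ for every $t$. For large $t$, no simplex containing $n$ can be active at such a point, which contradicts (a). ∎

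By Lemma 3.1(c), over each compact subset of $\mathcal X$, almost every output lies in a fixed compact subset of some $\bar\Theta_{K'}$. We may therefore drop the threshold on $\max_if(x_i)$ in the definition of a loss. A cutoff at a high enough level changes $u$ and $Du$ only on a null set.

### 3.3 Free Weights: A Maximum Principle for the Likelihood Ratio

Let $\phi$ be the density of $\mathcal N(\bar x,S)$, and set
$$r=\log(f/\phi),\qquad\Lambda(X,\theta)=\sum_ir(x_i),\qquad G=(\nabla r(x_i))_{i\le n}.$$
Since $\phi$ maximises the Gaussian likelihood, $G=\nabla_X\Lambda$. The next lemma ties this gradient in the data to the curvature in the parameters.

**Lemma 3.4.** At a fixed point with free weights, $G$ is orthogonal to every affine motion $(b+Ax_i)_i$ of the data. For $a\in\mathbb R^d$, let $\xi_a$ be the tangent vector
$$\dot w_k=w_k\,a^\top S^{-1}(m_k-\bar x),\qquad\dot m_k=(\Sigma_kS^{-1}-I)a,\qquad\dot\Sigma_k=0.$$
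Then, for every $V\in\mathbb R^{n\times d}$,
$$\xi_a^\top H\xi_a=\sum_i(a\cdot G_i)^2,\qquad\xi_a^\top BV=\sum_ia^\top\nabla^2r(x_i)V_i.\tag{5}$$

*Proof.* The fixed-point equations for the means and covariances give
$$\sum_i\frac{\nabla f}{f}(x_i)=0,\qquad\sum_i\frac{\nabla f}{f}(x_i)(x_i-\bar x)^\top=-nI,\qquad\sum_i\frac{\nabla^2f}{f}(x_i)=0.$$
Substitute $(\nabla f/f)(x_i)=G_i-S^{-1}(x_i-\bar x)$. The first two identities give the orthogonality. The third then gives
$$\sum_i\nabla^2r(x_i)=-\sum_iG_iG_i^\top .$$

Now translate the likelihood ratio while keeping $\phi$ fixed:
$$f_t(x)=\frac{e^{r(x+ta)}\phi(x)}{Z(t)},\qquad Z(t)=e^{-t^2a^\top S^{-1}a/2}\int e^{ta^\top S^{-1}(y-\bar x)}f(y)\,dy.$$
This is a curve of Gaussian mixtures with initial velocity $\xi_a$. At a fixed point with free weights, $f$ has mean $\bar x$ and covariance $S$, so $\log Z(t)=O(t^3)$. The first two $t$-derivatives of $\log f_t(x)$ at zero are therefore $a\cdot\nabla r(x)$ and $a^\top\nabla^2r(x)a$. Both formulas follow. ∎

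Let $(\Omega_\alpha)$ be a basis of the antisymmetric $n\times n$ matrices that annihilate $\mathbf 1$. The vector fields $V_\alpha(X)=\Omega_\alpha X$ are divergence-free and preserve $(\bar x,S)$. Write $D_\alpha$ for the derivative along $V_\alpha$ when $\theta$ follows the implicit gradient. Then $D_\alpha\Lambda=G\cdot V_\alpha$.

**Lemma 3.5.** For regular maxima in a compact subset of $\mathcal X\times\bar\Theta_{K'}$, there are $c,C>0$ such that
$$\sum_\alpha(D_\alpha\Lambda)^2\ge c|G|^2,\qquad\sum_\alpha D_\alpha^2\Lambda\ge-C|G|.$$
The constants do not depend on the smallest eigenvalue of $H$.

*Proof.* Let $\tilde X=X-\mathbf 1\bar x^\top$, with pseudo-inverse $\tilde X^+$. If $V$ is orthogonal to the affine motions, then $V=\Omega X$ with $\Omega=V\tilde X^+-(V\tilde X^+)^\top$. So $V$ is a combination of the $V_\alpha$ with coefficients $O(|V|)$. Taking $V=G$ and pairing with $G$ proves the first inequality.

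Define the seminorm $|V|_*^2=(BV)^\top H^{-1}BV=(BV)^\top JV$, and let $N=\sum_\alpha|V_\alpha|_*^2$. For an affine motion $V_i=b+Ax_i$, equivariance of EM shows that $JV$ is
$$\dot w_k=0,\qquad\dot m_k=b+Am_k,\qquad\dot\Sigma_k=A\Sigma_k+\Sigma_kA^\top.$$
Since $B$ is bounded, $|V|_*\le C|V|$ for such motions. Hence $|V|_*\le C(1+\sqrt N)|V|$ for every $V$.

The Cauchy–Schwarz inequality and (5) give
$$\Big|\sum_ia^\top\nabla^2r(x_i)V_i\Big|\le(\xi_a^\top H\xi_a)^{1/2}|V|_*\le|a|\,|G|\,|V|_*.$$
Thus $\|\nabla^2r(x_i)\|\le C|G|(1+\sqrt N)$. The flow of $V_\alpha$ leaves $\phi$ unchanged, so
$$D_\alpha^2\Lambda=\sum_iV_{\alpha,i}^\top\nabla^2r(x_i)V_{\alpha,i}+G\cdot\Omega_\alpha^2X+|V_\alpha|_*^2.$$
The sum over $\alpha$ is at least $N-C|G|(1+\sqrt N)\ge-C|G|-C^2|G|^2/4$. Since $G$ is bounded, the second inequality follows. ∎

*Proof of Theorem 2.2 for free weights.* Lemma 3.5 is the kind of inequality to which Hopf's strong maximum principle applies, on the compact level sets of $(\bar x,S)$. Our layer is random and only measurable, so we use an integral argument.

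Let $\zeta\ge0$ be a smooth function of $(\bar x,S)$, with compact support among positive definite $S$. It has compact support in $\mathcal X$. Let $\chi>0$ be smooth and non-decreasing. Apply unbiasedness to the losses $\zeta\chi(\Lambda)\,G\cdot V_\alpha$. Since the $V_\alpha$ are divergence-free and preserve $\zeta$,
$$0=\sum_\alpha\int\mathbb E_\omega\Big[\zeta\chi'(\Lambda)(D_\alpha\Lambda)^2+\zeta\chi(\Lambda)D_\alpha^2\Lambda\Big]dX.$$
Lemma 3.5 then gives a constant $C_3$, independent of $\chi$, such that
$$\int\mathbb E_\omega\big[\zeta\chi'(\Lambda)|G|^2\big]dX\le C_3\int\mathbb E_\omega\big[\zeta\chi(\Lambda)|G|\big]dX.\tag{6}$$

We choose $\chi$ by the usual Łojasiewicz reparametrisation. Near each point $z_0$, a real analytic function $h$ satisfies $|\nabla h|\ge c|h-h(z_0)|^{s}$ for some $c>0$ and $s\in(0,1)$ [Łoj63]. Apply this to $\Lambda$, jointly in the data and the parameters, after writing $w_k=y_k^2/|y|^2$ to include zero weights. At a fixed point, the full gradient reduces to $G$.

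A finite cover of the compact set of outputs gives a locally integrable function
$$\kappa(t)=C\sum_j|t-t_j|^{-s_j},\qquad 0<s_j<1,$$
such that $\kappa(\Lambda)|G|\ge1$ whenever $G\ne0$. Let $t_0$ be a lower bound for $\Lambda$ on this set, and put
$$\kappa_\delta(t)=C\sum_j\big(\delta+|t-t_j|^2\big)^{-s_j/2},\qquad\chi_\delta(t)=\exp\Big(2C_3\int_{t_0}^t\kappa_\delta\Big).$$
Use $\chi_\delta$ in (6) and let $\delta\downarrow0$. Monotone convergence yields
$$2\int\mathbb E_\omega\big[\zeta\chi_0(\Lambda)|G|\big]dX\le\int\mathbb E_\omega\big[\zeta\chi_0(\Lambda)|G|\big]dX<\infty.$$

Since $\zeta$ was arbitrary, $G=0$ at almost every output. By (5) and $H\succ0$, we get $\xi_a=0$ for all $a$. Every component therefore equals $\mathcal N(\bar x,S)$. With two or more equal components the likelihood is constant in the weights, which contradicts $H\succ0$. Hence $K'=1$. ∎

### 3.4 Fixed Weights: An Obstruction from Skewness

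The direction $\xi_a$ changes the weights, so the second variant needs another argument. Let $\mathcal X'\subset\mathcal X$ be the open set where the third central moment tensor of the data is non-zero. Call $X\in\mathcal X$ *simplicial* if it has exactly $d+1$ distinct points, at least one of which occurs only once.

**Lemma 3.6.** Let $\theta$ be a fixed point with $K'\ge2$ and $H\succeq0$. Then $X$ is not simplicial. If $X\in\mathcal X'$, the components of $\theta$ are not all equal.

*Proof.* Let $q_1,q_2$ be affine, with $q_k(m_k)=0$ and $\gamma_{i1}q_1(x_i)+\gamma_{i2}q_2(x_i)=0$ for all $i$. Set the other $q_k$ to zero. The first two terms of (1) cancel and the third vanishes, so $q\in\ker H$. Polarise (1) against a change of $\Sigma_1$ to obtain
$$\sum_i\gamma_{i1}q_1(x_i)(x_i-m_1)(x_i-m_1)^\top=0.\tag{7}$$
If all components are equal, then $m_1=\bar x$ and $q_1$ may be any affine function vanishing there. So the third central moments vanish.

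If $X$ is simplicial, every function of the data points extends to an affine function. Hence $\gamma_{i1}q_1(x_i)$ may be any function of $x_i$ with zero sum over $i$. By (7), the matrix $(x_i-m_1)(x_i-m_1)^\top$ does not depend on $i$, so it equals $\Sigma_1$. This forces $d=1$, with $m_1$ the midpoint of the two data values. The same holds for each $m_k$, hence for $\bar x=\sum_k\Gamma_km_k/n$. This is impossible, since the multiplicities are $1$ and $n-1$. ∎

*Proof of Theorem 2.2 for fixed weights.* Let $\varpi(X)$ be the probability that the layer returns at least two components. By the compactness established in Section 3.2 and Lemma 3.6, $\varpi=0$ almost everywhere near each simplicial dataset.

For the same reason, on compact subsets of $\mathcal X'$, the quantity
$$\sum_kw_k\big(|m_k-\bar x|^2+\|\Sigma_k-S\|_F^2\big)$$
is bounded away from zero at almost all outputs with $K'\ge2$. It vanishes when $K'=1$. A smooth step function of this quantity gives, locally, a loss with $\mathbb E_\omega u=\varpi$ and $Du=0$. Thus $\varpi$ is almost everywhere constant on each connected component of $\mathcal X'$.

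It remains to join almost every $X$ to a simplicial dataset within $\mathcal X'$. We may assume that the data, and their projections on the last $d-1$ coordinates, are in general position. By symmetry, we may also assume that the first coordinates $s_i$ have positive third central moment. Let $s_j$ be the largest of them.

If a standardised variable satisfies $Y\le M$, then
$$0\le\mathbb E\big[(M-Y)(Y+1/M)^2\big]=M-1/M-\mathbb EY^3.$$
Positive skewness therefore implies $(s_j-\bar s)^2>\operatorname{Var}(s)$. The derivative of $\sum_i(s_i-\bar s)^3$ in $s_j$ is $3[(s_j-\bar s)^2-\operatorname{Var}(s)]$. So increasing $s_j$ keeps the skewness positive.

Contract the other $s_i$ to their own mean. Up to an increasing affine map, this amounts to increasing $s_j$, and the skewness is also positive at the endpoint. The path thus stays in $\mathcal X'$. The other points now span a hyperplane that does not contain $x_j$. Keep $d$ affinely independent ones, and move the rest onto them within the hyperplane. The final dataset is simplicial, so $\varpi=0$ almost everywhere. ∎

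## 4 Size of the Neighbourhood of Differentiability

Theorem 2.2 does not say where the jumps are. We now locate them near typical samples, for a fixed number $K$ of components. We also allow the regularisation $\Sigma_k\leftarrow\Sigma_k+\varepsilon I$ of [Boï+25, Section 4.1].

For a data law $Q$, the fixed points are the zeros of $\Psi_Q=\int\psi(x,\cdot)\,dQ(x)$, where
$$\psi(x,\theta)=\sum_k\frac{w_kg_k(x)}{f(x)}\,\nabla_\theta\Big[\log\big(w_kg_k(x)\big)-\frac\varepsilon2\operatorname{Tr}\Sigma_k^{-1}\Big].$$

A *tie* of a parameter is a triple $(e,k,l)$, with $|e|=1$ and $k\ne l$, such that $k$ and $l$ both minimise $j\mapsto e^\top\Sigma_j^{-1}e$. It is *simple* if there is no other minimiser and $(\Sigma_l^{-1}-\Sigma_k^{-1})e\ne0$.

**Assumption 1.** The law $P$ has finite moments of all orders. The parameter $\theta_P\in\Theta_K$ is a zero of $\Psi_P$ and has a simple tie. The matrix $H_P=-\partial_\theta\Psi_P(\theta_P)$ has positive definite symmetric part $H_s$.

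For example, let $P$ be a two-component GMM with $\Sigma_1-\Sigma_2$ indefinite, fitted with free weights or with its true weights. The assumption holds at $\varepsilon=0$, however well separated the means are, and it persists for small $\varepsilon$.

Fix a closed ball $\mathcal B\subset\Theta_K$ around $\theta_P$ on which $-\partial_\theta\Psi_P$ has positive definite symmetric part. For an i.i.d. sample from $P$, let $r_n$ be the supremum of the radii $r$ such that a fixed point in $\mathcal B$ can be selected continuously on
$$\Big\{X':\ \frac1n\sum_i|x_i'-x_i|^2<r^2\Big\}.$$
To a tie, associate $a=a_k-a_l$, where $a_j=-\frac12\nabla_\theta(e^\top\Sigma_j^{-1}e)$ at $\theta_P$. Define the positive numbers
$$\beta_+=\max_{\text{ties}}a^\top H_s^{-1}a,\qquad\beta_-=\sup_{\text{simple ties}}a^\top H_P^{-1}a.$$

**Theorem 4.1.** Under Assumption 1, with free or fixed weights, the following hold.

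1. *Radius.* Almost surely,
$$(4/\beta_+)^{1/4}\le\liminf_n n^{1/4}r_n\le\limsup_n n^{1/4}r_n\le(4/\beta_-)^{1/4}.$$
The lower bound is realised by a smooth selection.

2. *Heavy tails.* Suppose that $P$ has a positive continuous density. For every large $n$ there is $c_n>0$ such that, for all $t\ge1$, the following event has probability at least $c_nt^{-5/2}$: the ball $\mathcal B$ contains a fixed point, and all its fixed points have $\|J\|\ge t$. Here $\|J\|=\infty$ at degenerate points.

3. *Wrong sign in large batches.* For every small $\eta>0$, there are a smooth curve $y(b)$, $|b|\le b_0$, and a smooth function $\mathcal L(\theta)$ with the following properties. The laws $P_b=(P+\eta\delta_{y(b)})/(1+\eta)$ satisfy $\mathrm W_2(P_b,P)=O(\eta^{1/4})$. Draw samples $X(b)$ from $P_b$, coupled so that only the contaminating points move with $b$. Almost surely, for all large $n$:
   - the implicit derivative $d\mathcal L/db$ is positive at every fixed point in $\mathcal B$ where $\partial_\theta F$ has spectral radius less than one;
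   - the loss of every fixed point in $\mathcal B$ at $b=b_0$ is smaller, by at least $1$, than that of every fixed point in $\mathcal B$ at $b=-b_0$.

If $\varepsilon=0$ and the simple ties are dense among the ties, as in the example above, then $\beta_-=\beta_+$ and $n^{1/4}r_n$ converges. By the second statement, $\mathbb E\|J\|^{5/2}=\infty$ for every rule that picks a fixed point in $\mathcal B$ when there is one.

No covariance collapses in this mechanism. A single point at distance of order $n^{1/4}$, on the boundary between two components, reinforces its own assignment enough to make the fit bistable. The proof is in Appendix A.2.

### Conclusion and Outlook

For unregularised EM with non-degenerate outputs, no initialisation, randomisation or choice of the number of components yields a non-trivial layer that is globally continuous or unbiased. Unrolling restores smoothness, at the price of gradient moments that diverge as the iterations converge.

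These results do not say that jumps are frequent. The constants in Theorem 2.3 and in the tail bound depend on $n$, and they may be very small for light-tailed, well-specified data. The loss in the third part of Theorem 4.1 is constructed for the purpose. It remains open whether rigidity holds for regularised EM, and how large the bias of the $\mathrm{MW}_2^2$ gradient is in typical training problems.

## A Supplementary Material

### A.1 Postponed Proofs for Section 2

**Lemma A.1.** For every layer and loss, $u$ is bounded and $Du$ is integrable. Fix a seed and an axis-parallel line. Either $u$ jumps along a segment of the line, or it agrees almost everywhere on the line with an absolutely continuous function whose derivative is given by $Du$.

*Proof.* The set of regular maxima is definable in the real exponential field, which is o-minimal [Wil96]. Its fibres over $X$ are discrete, hence finite. We use cell decomposition, the monotonicity theorem and uniform finiteness [Dri98, Chapter 3]. They give a bound, independent of the line, on the number of points and arcs that make up this set over the line. Here an arc is the graph of a continuous map on an interval, with monotone coordinates.

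By the implicit function theorem, each arc is smooth with derivative given by $J$. Fixed points are bounded when the data are bounded. So the total length of the arcs over a bounded part of the line is bounded uniformly. Lemma 3.1(c) gives $|u|\le C$ and $|Du|\le C(1+\|J\|)$, and Fubini's theorem proves integrability.

On each of finitely many intervals, $u$ now selects among finitely many absolutely continuous functions $u_j$, including zero. It therefore has finitely many essential cluster values at each point. If it has two somewhere, it jumps along a short segment. The endpoints of that segment and the thresholds $a,b$ can be taken rational.

Otherwise $u$ has a continuous representative. The intermediate value theorem gives
$$|u(t)-u(s)|\le\sum_j\int_s^t|u_j'|$$
on each interval, so this representative is absolutely continuous. Finally, $u'=u_j'$ almost everywhere on $\{u=u_j\}$. ∎

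**Proof of Theorem 2.3.** If jumps occurred only for a null set of lines and seeds, Lemma A.1 and Fubini's theorem would make the layer unbiased. This proves the first statement for $u$.

Suppose now that the layer never fails. The distance $\mathrm{MW}_2$ is the Wasserstein distance between mixing measures, and it extends continuously to singular covariances [DD20]. If $u$ jumps, it has no essential limit at some point of the segment. Since the arcs are monotone, the mixing measure has finitely many essential cluster values at that point.

It cannot have only one. If that value had an atom with singular covariance, then $\max_iL_i\to\infty$ by Lemma 3.1(c), so $u\to0$. Otherwise, consider a component with $\gamma_{ik}\ge1/K$. Its weight is bounded below, so its covariance stays non-degenerate, and $f(x_i)\le Kg_k(x_i)$ stays bounded. By Lemma 3.1(c), all limiting parameters lie in some $\bar\Theta_{K'}$. They represent the same mixture, so $u$ again has an essential limit.

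There are thus at least two cluster values. Choose $\nu$, in a fixed countable dense set of GMMs, close to one of them. Then $\mathrm{MW}_2^2(\mu(\theta^*),\nu)$ jumps. By countability, a single $\nu$ works for a set of lines and seeds of positive measure.

For the second statement, countability lets us fix the direction, the coordinate interval and the thresholds $a<b$ on a bounded set $E$ of lines and seeds of positive measure. Put $\delta=(b-a)/3$. For almost every element of $E$ and all large $T$, the function $v_T$ takes values below $a$ and above $b$ on the segment. It must cross $[a+\delta,b-\delta]$, and $|v_T-v|\ge\delta$ at almost every point where it lies in this interval. Hence
$$\int_I|\nabla v_T|\,\mathbf 1_{|v_T-v|\ge\delta}\ge\delta.$$
Fatou's lemma gives the first bound, and Hölder's inequality gives the second. ∎

### A.2 Proof of Theorem 4.1

**A scaling limit.** Fix a simple tie $(e,k,l)$ and put
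$$\beta=a^\top H_P^{-1}a>0,\qquad\beta_0=a^\top H_P^{-1}a_l,\qquad\sigma(z)=\frac1{1+e^{-z}}.$$
Let $\eta\to0$, and let $Q\to P$ weakly with all moments bounded. Then $\Psi_Q\to\Psi_P$ on $\mathcal B$ with all derivatives. So $\Psi_Q$ eventually has a unique zero $\theta_Q$ in $\mathcal B$, and $\theta_Q\to\theta_P$.

The vector $e'=(\Sigma_l^{-1}-\Sigma_k^{-1})e$ is non-zero and orthogonal to $e$. For $(\tau,b)$ in a compact subset of $(0,\infty)\times\mathbb R$, the implicit function theorem provides
$$y(\tau,b)=\eta^{-1/4}\sqrt\tau\,(e+se')\qquad\text{with}\qquad\log\frac{w_kg_k(y)}{w_lg_l(y)}=b\ \text{ at }\theta_Q.$$
Here $s\to0$ with all derivatives. Indeed, after multiplication by $\sqrt\eta$, the limiting equation holds at $s=0$ and has $s$-derivative $\tau|e'|^2\neq0$.

Consider the equation $\Psi_Q(\theta)+\eta\psi(y,\theta)=0$. Since $|\psi(y,\theta)|\le C(1+|y|^2)$, all its solutions in $\mathcal B$ have the form
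$$\theta=\theta_Q+\sqrt\eta\,\xi,\qquad|\xi|\le C,$$
with $C$ independent of $b$. At $y$, the responsibilities of components other than $k$ and $l$ are exponentially small, with all their derivatives. After division by $\sqrt\eta$, the equation therefore converges in $C^\infty_{\rm loc}$ to
$$\Phi(\xi,\tau,b):=-H_P\xi+\tau\big(a_l+\sigma(z)a\big)=0,\qquad z=b+\tau a\cdot\xi.\tag{8}$$

For fixed $(z,\tau)$, equation (8) is linear and invertible in $\xi$. So the actual equation also determines $\xi$ from $(z,\tau)$. The fixed points in $\mathcal B$ thus correspond to the solutions $z$ of a scalar equation $b=g_\eta(z,\tau)$, where
$$g_\eta\longrightarrow g(z,\tau)=z-\tau^2\big(\beta_0+\beta\sigma(z)\big)\quad\text{in }C^\infty_{\rm loc}.\tag{9}$$
The limit is the classical Curie–Weiss equation. It has a cusp at $z=0$, $\tau^2\beta=4$.

**Upper bound on the radius.** Let $Q$ be the empirical law of $x_1,\dots,x_{n-1}$, let $\eta=1/(n-1)$, and replace $x_n$ by $y(\tau,b)$. Almost surely $|x_n|=o(n^{1/4})$, so the new dataset is at distance $(\sqrt\tau+o(1))n^{-1/4}$ from $X$.

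If $\tau^2\beta>4$, there are $z_1<z_2$ with $g(z_1,\tau)>g(z_2,\tau)$. Let $b$ increase through a large fixed interval. A continuous selection would pass through $z_1$ and later through $z_2$. This contradicts (9) for large $n$. Let $\tau^2\downarrow4/\beta$ and optimise over simple ties.

**Lower bound on the radius.** Fix $\rho$ with $\rho^4\beta_+<4$. Work on the almost sure event that the empirical laws converge to $P$ with all moments. Consider any sequence of datasets $X'$ with
$$\sum_i|x_i'-x_i|^2\le\rho^2\sqrt n,$$
any sequence $\theta\to\theta_P$, and any convergent sequence of unit vectors $\xi$.

The quantity $\xi^\top\partial_\theta\psi(x,\theta)\xi$ is the sum of a continuous term of at most quadratic growth and of
$$V(x)=\operatorname{Var}_j\big(\xi\cdot\nabla_\theta\log(w_jg_j(x))\big)\le C(1+|x|)^4,$$
where $j$ is drawn from the responsibilities at $x$. The average of the first term over $X'$ converges to its population value, since the empirical law of $X'$ tends to $P$ in $\mathrm W_2$.

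As $|x|\to\infty$ and $x/|x|\to e$, the responsibilities concentrate on the minimisers of $e^\top\Sigma_j^{-1}e$. A variance is at most a quarter of the squared range. Therefore
$$V(x)\le\Big(\frac{\beta_+}4\,\xi^\top H_s\xi+o(1)\Big)|x|^4 .\tag{10}$$

Split the indices according to whether $|x_i'|\le M(1+|x_i|)$. By uniform integrability, those satisfying this bound contribute at most $\int V\,dP+o(1)$ to the average of $V$. The others have $|x_i'|\ge M$ and $|x_i'|\le|x_i'-x_i|/(1-1/M)$. Moreover,
$$\frac1n\sum_i|x_i'-x_i|^4\le\rho^4.$$
Write $\Psi_{X'}$ for $\Psi$ under the empirical law of $X'$. Applying (10) and letting $M\to\infty$ gives
$$\liminf_n\big(-\xi^\top\partial_\theta\Psi_{X'}(\theta)\xi\big)\ge\Big(1-\frac{\rho^4\beta_+}4\Big)\lambda_{\min}(H_s)>0.$$

Consequently, for large $n$, all these maps $-\Psi_{X'}$ are strongly monotone on one ball $\mathcal B'\subset\mathcal B$ around $\theta_P$. They also converge uniformly to $-\Psi_P$ on $\mathcal B$. So each points outwards on $\partial\mathcal B'$ and has no zero in $\mathcal B\setminus\mathcal B'$. Each therefore has exactly one zero in $\mathcal B$, which is smooth in $X'$ by the implicit function theorem.

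**Heavy tails.** At the cusp of (9),
$$\partial_zg=\partial_z^2g=0,\qquad\partial_z^3g=\tfrac12,\qquad\partial_\tau\partial_zg\ne0.$$
Fix a large $n$, and a realisation of the first $n-1$ points for which the approximation (9) is sufficiently accurate. Complete $(\tau,b)$ to local coordinates $(\tau,b,Y)$ on the space of datasets. By the implicit function theorem, the exact equation has a cusp $(z_c(Y),\tau_c(Y))$ for all $Y$ in a small open set. There $\partial_z^3g_\eta\ge1/4$ near $z_c$, and $g_\eta(\cdot,\tau_c)$ is strictly increasing on the whole relevant range.

For small $s$, consider the datasets with
$$|\tau-\tau_c|\le s^2,\qquad|b-g_\eta(z_c,\tau)|\le s^3.$$
They have probability at least $c_ns^5$. The equation has a solution, and by compactness all its solutions are close to $z_c$. Taylor's formula gives
$$|z-z_c|^3\le C\big(s^3+s^2|z-z_c|\big).$$
Hence $|z-z_c|\le Cs$ and $|\partial_zg_\eta|\le Cs^2$. At a non-degenerate solution, $|\partial z/\partial b|\ge cs^{-2}$. Since $z=b+\tau a\cdot\xi$, this gives $\|J\|\ge c_ns^{-2}$. Take $s$ proportional to $t^{-1/2}$.

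**Wrong sign.** Take $Q=P$ and fix $\tau$ with $\tau^2\beta>4$. At a solution of (8), set $H'=-\partial_\xi\Phi=H_P-\tau^2\sigma'(z)aa^\top$. Then
$$a\cdot\xi=\tau\big(\beta_0+\beta\sigma(z)\big),\qquad\det H'=\big(1-\tau^2\beta\sigma'(z)\big)\det H_P,$$
and
$$a^\top\operatorname{adj}(H')\,\partial_b\Phi=\tau\beta\sigma'(z)\det H_P>0.\tag{11}$$
There is thus a closed interval $W$ of positive length, corresponding to $z$ near zero, such that $\det H'<0$ whenever $a\cdot\xi\in W$. For large $b_0$, every solution has $a\cdot\xi$ strictly to the left of $W$ at $b=-b_0$, and strictly to the right at $b=b_0$.

By compactness, these strict inequalities and the positivity in (11) survive small $C^1$ perturbations of $\Phi$. They therefore hold for $P_b$ when $\eta$ is small. For fixed $\eta$, the uniform law of large numbers transfers them to $X(b)$, almost surely for all large $n$.

At a fixed point, the update formulas give $I-\partial_\theta F=-M\partial_\theta\Psi$, with $M$ block diagonal and positive definite. A spectral radius below one therefore implies $\det H'>0$. At such a point $a\cdot\xi\notin W$, and Cramer's rule with (11) gives $d(a\cdot\xi)/db>0$.

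Let $\varphi$ be smooth, equal to $0$ to the left of $W$ and to $1$ to its right. Set
$$\mathcal L(\theta)=s-A\varphi(s),\qquad s=\frac{a\cdot(\theta-\theta_P)}{\sqrt\eta}.$$
At every attracting fixed point in $\mathcal B$, we have $d\mathcal L/db=ds/db>0$. All fixed points in $\mathcal B$ satisfy $|s|\le C$, so the choice $A=2C+1$ gives the claimed decrease between the endpoints. ∎
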